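# The Shuffle Size of Dimension Independent Similarity Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The DISCO algorithm of Bosagh Zadeh and Goel estimates all cosine similarities above $\epsilon$ among $D$ words, from documents of length at most $L$, in one MapReduce round with shuffle size $O(DL\log(D)/\epsilon)$. We lower this to $O(D\min\{\sqrt L,1/\epsilon\}\log(D)/\epsilon)$ using larger reduce keys, and give the full tradeoff between shuffle size and reduce-key size. A lower bound that allows arbitrary encodings shows that the tradeoff is optimal up to logarithmic factors, and up to a constant in a polynomial range of parameters. With keys only a factor $O(\log(1/\epsilon))$ larger than DISCO's, and $L\ge\log D$, we obtain shuffle size $O(DL\log(1/\epsilon)/\epsilon)$. For small keys and $L\le \epsilon D$ this is optimal up to a constant. We also treat Dice, Jaccard and Overlap similarity, and the streaming model.

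## 1 Introduction

In a distributed computation of all pairwise similarities, the main expense is moving data between machines. Bosagh Zadeh and Goel (2013) showed that in MapReduce this expense need not grow with the dimension of the data. We ask how small it can be.

The input is $D$ indicator vectors in dimension $N$, with at most $L$ nonzero entries in each dimension. Every cosine similarity above $\epsilon$ is to be estimated within relative error $\delta$. In this introduction $\delta$ is constant, $1/\epsilon\le D^{O(1)}$, an emission has $\Theta(\log D)$ bits, and $\gamma=\Theta(\log(D)/\epsilon)$.

The main theorem on DISCO gives shuffle size $O(\gamma DL)$ with $O(\gamma)$ values per reduce key. It comes with a lower bound of $\Omega(DL)$, which counts the pairs to be output. That count bounds the shuffle size when each pair needs its own emission. It does not do so in general, since a reducer can write more than it reads.

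We show that with $q=\Omega(\gamma)$ values per key, the optimal shuffle size is

$$F(q)=\gamma D\Big(\min\{L,\ \gamma D/q\}+\min\{\sqrt L,\ 1/\epsilon\}\Big)\tag{1}$$

up to a factor $O(\log^2 D)$. The factor is constant if $L\le D^{1-c}$ and $\epsilon\sqrt L\le D^{-c}$ for a fixed $c>0$.

For large keys, the best earlier bound we know is $O(\gamma D\min\{L,1/\epsilon\})$, the better of DISCO and inner product sketching. Formula (1) replaces $L$ by $\sqrt L$. At $L=1/\epsilon$, for example, the cost falls from $D\log(D)/\epsilon^2$ to $D\log(D)/\epsilon^{3/2}$.

For small keys, our lower bound shows that DISCO's factors $L$ and $1/\epsilon$ are both necessary. Its factor $\log D$ is not. When $\log D\le L\le\epsilon D$, the optimum for keys of size $\Theta(\gamma\log(1/\epsilon))$ is

$$\Theta\big(DL\log(1/\epsilon)/\epsilon\big),$$

provided this key size is at most about $\gamma D/(L\log D)$. Theorem 10 states these results precisely.

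## 2 Formal Preliminaries

A dataset is a list of $N$ documents, each a set of at most $L$ words from a dictionary of size $D$. We write $\#(x)\ge1$ for the number of documents containing $x$, and $\#(x,y)$ for the number containing both $x$ and $y$. As in DISCO, the counts $\#(x)$ are known to all mappers and reducers. We order the words by count, breaking ties arbitrarily, and write $x\prec y$.

Throughout, $2\le L\le D$, $0<\epsilon\le1/32$, $0<\delta\le1/4$, and $D$ exceeds an absolute constant. Put

$$\gamma=\frac{\ln D}{\epsilon\delta^2},\qquad \Gamma=100\gamma .$$

An emission has $w\ge C\log_2(D\gamma)$ bits, where $C$ denotes a sufficiently large absolute constant. The signs $\lesssim$ and $\gtrsim$ hide absolute constants.

| Similarity | Definition | DISCO shuffle size | Shuffle size here | Reduce-key size here |
|---|---|---|---|---|
| Cosine | $\frac{\#(x,y)}{\sqrt{\#(x)\#(y)}}$ | $O(\gamma DL)$ | $O(F(q))$ | any $q\ge C\gamma$ |
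| Dice | $\frac{2\#(x,y)}{\#(x)+\#(y)}$ | $O(\gamma DL)$ | $O(\gamma D\min\{L,1+\gamma D/q\})$ | any $q\ge C\gamma$ |
| Overlap | $\frac{\#(x,y)}{\min\{\#(x),\#(y)\}}$ | $O(\gamma DL)$ | $O(\gamma D(1+L\log(1/\epsilon)/w))$ | $O(\gamma\log(1/\epsilon))$ |

**Table 1.** Each bound in the fourth column is optimal up to a factor $O(w^2)$. The upper bound in the last row also holds for Cosine and Dice.

We use two standard Chernoff bounds. If $Z$ is a sum of independent $[0,1]$-valued variables, $\mathbb EZ\le\mu$ and $0<\eta\le1$, then

$$\Pr[|Z-\mathbb EZ|>\eta\mu]\le2e^{-\eta^2\mu/3},\qquad \Pr[Z\ge6\mu]\le2^{-6\mu}.\tag{2}$$

## 3 Complexity Measures

We consider one round without combiners. A mapper reads one document and its index, and produces emissions. An emission is a $w$-bit string made of a key and a value. The reducer for a key reads the key and the multiset of its values, and reports estimates for any pairs it chooses. Mappers and reducers may use $N$, the counts, and a shared random string. Their computation is unrestricted.

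We require that no execution report a pair twice, so that the reports form the answer without a further round of merging. An unreported pair has estimate $0$.

An algorithm is **$q$-feasible** if, on every dataset, the following hold together with probability at least $1-1/D$:

1. Every similarity that is at least $\epsilon$ is estimated within a factor $1\pm\delta$.
2. Every other pair has estimate at most $(1+\delta)\epsilon$.
3. No key receives more than $q$ values.

Its **shuffle size** is the supremum over datasets of the expected number of emissions. Let $S^*(q)$ be the infimum of the shuffle sizes of $q$-feasible algorithms for cosine similarity. DISCO gives $S^*(C\gamma)=O(\gamma DL)$.

## 4 Related Work

Sampling pairs in proportion to their similarity goes back to Cohen and Lewis (1999) and Campagna and Pagh (2009). DISCO analyzes this method in MapReduce, and DIMSUM (Bosagh Zadeh and Carlsson, 2013) extends it to real matrices, with the same bound on indicator vectors. WHIMP (Sharma et al., 2017) filters the sampled pairs with sketches. It uses three rounds, and its communication includes the number of nonzero input entries, so it depends on the dimension.

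Coordinated sampling gives inner product sketches of size $O(\log(D)/\epsilon^2)$ per word for constant $\delta$ (Daliri et al., 2024). Sending them to one reducer gives the bound $O(\gamma D/\epsilon)$ mentioned above. Our Dice algorithm is a direct combination of this sampling with block replication.

Afrati et al. (2013) studied block replication and the tradeoff between communication and reducer size, including for dense matrix multiplication. Their lower bounds, and those of Beame and Rashtchian (2017) for similarity joins, assume that inputs are sent intact. Beame et al. (2014) allow arbitrary messages, for exact conjunctive queries. Liberty et al. (2016) bound the size of a single sketch of itemset frequencies.

Our first algorithm uses block replication, with rates rounded to powers of two as in Campagna and Pagh (2010). Its new ingredients are block shapes matched to the counts and the analysis that yields $\sqrt L$. Our second algorithm compresses the "stripes" pattern (Lin and Dyer, 2010) with the linear-equation filters of Dietzfelbinger and Pagh (2008) and Porat (2008). A variant of these filters that stores a nonzero solution vector, as ours does, appears in Guo and Li (2026).

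Our lower bound hides one correlated pair among independent words, as do Shamir (2014) and Dagan and Shamir (2018). It uses the chain rule in the manner of Bar-Yossef et al. (2004). The main new step is Lemma 8, which limits the number of pairs about which one small reducer can be well informed.

## 5 Algorithms and Methods

DISCO spends one emission on each sampled co-occurrence. Both algorithms below let one emission serve many co-occurrences.

### 5.1 Cosine Similarity

Let $s\le D$ be a power of two. Define the classes $V_i=\{x:4^i\le\#(x)<4^{i+1}\}$ and put $D_i=|V_i|$.

Call $(i,j)$ *relevant* if $d=j-i\ge0$ and $2^d\le2/\epsilon$. For each relevant $(i,j)$, cut $V_i$ into as few *left blocks* of size at most $s2^d$ as possible. Likewise cut $V_j$ into *right blocks* of size at most $\max\{1,s2^{-d}\}$. A left block $X$ and a right block $Y$ form a *tile* of type $(i,j)$, with rate

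$$r_{ij}=\min\{1,\Gamma2^{-i-j}\}.$$

Each ordered pair of words lies in $X\times Y$ for at most one tile, so there are at most $D^2$ tiles.

> **Algorithm 1: TileMapper$(t)$**
> 1. Draw a random tag $\tau$ of $\lfloor w/4\rfloor$ bits.
> 2. Select each tile $(X,Y)$ such that $t$ meets both $X$ and $Y$, with probability equal to its rate.
> 3. For each selected tile and each $x\in t\cap(X\cup Y)$, emit $((X,Y)\to(\tau,x))$.

> **Algorithm 2: TileReducer$(X,Y)$, of type $(i,j)$**
> 1. For $x\in X$ and $y\in Y$ with $x\prec y$, let $Z$ be the number of tags received with both $x$ and $y$.
> 2. If $Z>0$, report $Z/\big(r_{ij}\sqrt{\#(x)\#(y)}\big)$.

Theorem 3 shows that tags collide with negligible probability. Until then, $Z$ denotes the number of documents that contain $x$ and $y$ and select their tile.

**Theorem 1.** *With probability at least $1-D^{-2}$, the estimates satisfy conditions 1 and 2.*

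*Proof.* Let $x\prec y$, with $x\in V_i$ and $y\in V_j$. If $(i,j)$ is not relevant, then
$$\cos(x,y)\le\sqrt{\#(x)/\#(y)}<2^{1-d}<\epsilon,$$
and the estimate $0$ is acceptable. If $r_{ij}=1$, the estimate is exact.

Otherwise put $K=r_{ij}\sqrt{\#(x)\#(y)}\ge\Gamma$. The variable $Z$ is binomial with mean $K\cos(x,y)$. By (2) with $\mu=K\max\{\cos(x,y),\epsilon\}$,

$$|Z/K-\cos(x,y)|\le\delta\max\{\cos(x,y),\epsilon\}$$

except with probability $2D^{-33}$. Take a union bound over pairs. ∎

A frequent word is sent at a high rate only from documents that also contain a rare word. Charging part of its cost to the rare word gives the square root in the next bound.

**Theorem 2.** *The shuffle size of TileMapper is $O\big(\gamma D(\min\{L,D/s\}+\min\{\sqrt L,1/\epsilon\})\big)$.*

*Proof.* For a document $t$, let $a_i=|t\cap V_i|$ and $W_t=\sum_i a_i4^{-i}$. The definition of the classes and the Cauchy–Schwarz inequality give

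$$\sum_tW_t\le4D,\qquad \sum_ia_i2^{-i}\le\sqrt{LW_t}.\tag{3}$$

We bound the expected number of emissions from a nonempty $t$ in two ways. Sums over $(i,j)$ range over relevant types with $a_i,a_j>0$.

First, $t$ meets at most $a_i$ left blocks and $a_j$ right blocks of type $(i,j)$. Its expected number of emissions is therefore at most

$$\Gamma\sum_{i,j}2^{-i-j}\,2a_ia_j\le2\Gamma LW_t.$$

Second, there are at most $1+D_i2^{-d}/s$ left blocks and $1+D_j2^d/s$ right blocks. So the expectation is also at most

$$\Gamma\sum_{i,j}2^{-i-j}\Big[a_i\Big(1+\frac{D_j2^d}{s}\Big)+a_j\Big(1+\frac{D_i2^{-d}}{s}\Big)\Big]
=\Gamma\sum_{i,j}\Big[\frac{a_i}{4^i}2^{-d}+\frac{a_i}{4^i}\frac{D_j}{s}+\frac{a_j}{4^j}\frac{D_i}{s}+\frac{a_j}{2^{i+j}}\Big].$$

The first three terms in the last bracket sum to at most $(2+2D/s)W_t$. For the fourth, let $i_0$ be the lowest class that meets $t$. Then $2^{-i_0}\le\sqrt{W_t}$, so

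$$\sum_{i,j}\frac{a_j}{2^{i+j}}\le2\cdot2^{-i_0}\sum_ja_j2^{-j}\le2\sqrt L\,W_t.$$

The same sum equals $\sum_{i,j}a_j4^{-j}2^d$, which is at most $4W_t/\epsilon$ because $2^d\le2/\epsilon$. Sum over $t$ using (3), and take the better of the two bounds. ∎

**Theorem 3.** *With probability at least $1-2D^{-2}$, every key receives at most $48\Gamma s$ values, and all documents that emit have distinct tags.*

*Proof.* Fix a tile $(X,Y)$ of type $(i,j)$. The expected number of values naming words of $X$ is at most
$$\Gamma2^{-i-j}\cdot s2^d\cdot4^{i+1}=4\Gamma s.$$
If $2^d\le s$, the expected number naming words of $Y$ is at most $\Gamma2^{-i-j}\cdot s2^{-d}\cdot4^{j+1}=4\Gamma s$. If $2^d>s$, then $Y$ is a single word. Every document that sends it also sends a word of $X$, so the bound $4\Gamma s$ holds again.

Documents contribute independently, each at most $|X|+|Y|\le4s/\epsilon$ values. By (2), the total exceeds $48\Gamma s$ with probability at most $2^{-12\Gamma\epsilon}\le D^{-4}$. Take a union bound over tiles.

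On the resulting event at most $48\Gamma D^3$ documents emit. Their tags are independent of the selections, so a collision has probability at most $(48\Gamma D^3)^22^{-\lfloor w/4\rfloor}\le D^{-2}$. ∎

Given $q\ge48\Gamma$, take $s$ to be the largest power of two not exceeding $\min\{D,q/(48\Gamma)\}$. Theorems 1–3 then give $S^*(q)=O(F(q))$.

The algorithm needs no shared randomness. By (3), its reducers count $O(\gamma DL)$ co-occurrences in expectation, which matches DISCO's bound.

### 5.2 Cosine Similarity with Small Reduce Keys

When keys are small, we save by describing a word in $O(\log(1/\epsilon))$ bits. Let $b=\lceil\log_2(1/\epsilon)\rceil\le w$ and $\phi=2^{-b}\le\epsilon$. Let $\mathbb F$ be the field with $2^b$ elements. The shared randomness supplies an independent uniform vector $h(\tau,y)\in\mathbb F^{L+1}$ for each tag $\tau$ and word $y$.

The *filter* of a set $T$ of at most $L$ words under $\tau$ is a nonzero vector $z$, supported on the first $|T|+1$ coordinates, with $\langle z,h(\tau,y)\rangle=0$ for all $y\in T$. It exists because there are more unknowns than equations. We take the first solution in a fixed order.

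The filter *accepts* $y$ if $\langle z,h(\tau,y)\rangle=0$. It accepts every member of $T$, and each nonmember with probability exactly $\phi$.

The shared randomness also places each word independently and uniformly in one of $B=\lceil Lb/w\rceil$ buckets $U_1,\dots,U_B$.

> **Algorithm 3: FilterMapper$(t)$**
> 1. For each $x\in t$, run $R=\lceil\Gamma/\#(x)\rceil$ independent trials, each succeeding with probability $\Gamma/(R\,\#(x))$.
> 2. For each success, draw a tag $\tau$ of $\lfloor w/4\rfloor$ bits. For every $k\le B$, compute the filter of $t\cap U_k$ under $\tau$.
> 3. Cut the first $|t\cap U_k|+1$ coordinates of that filter into pieces of $\lfloor w/2\rfloor$ bits, padding with zeros. Emit each piece to key $(x,k)$, with $\tau$ and a serial number.

> **Algorithm 4: FilterReducer$(x,k)$**
> 1. For each $y\in U_k$ with $x\prec y$, let $Z$ be the number of received filters that accept $y$.
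> 2. Set $\hat o=(Z/\Gamma-\phi)/(1-\phi)$ and report $\hat o\sqrt{\#(x)/\#(y)}$.

**Theorem 4.** *Algorithms 3 and 4 are $q$-feasible for some $q=O(\gamma\log(1/\epsilon))$, and have shuffle size $O\big(\gamma D(1+L\log(1/\epsilon)/w)\big)$.*

*Proof.* The filter of $T$ takes at most $4+3|T|b/w$ pieces. A success therefore costs at most $4B+3Lb/w$ emissions. Each word has $\Gamma$ successes in expectation, which gives the shuffle size.

By (2), every word has at most $6\Gamma$ successes, except with probability $D2^{-6\Gamma}$. Condition on such an outcome of the trials. At most $6\Gamma DB$ sets $t\cap U_k$ are encoded. Each has expected size at most $L/B\le w$, and so has size at most $6w$ except with probability $2^{-6w}$. Hence, with probability $1-O(D^{-2})$, every key receives at most $6\Gamma(4+18b)$ values and all tags are distinct.

When the tags are distinct, the successes use independent tables $h(\tau,\cdot)$. At a cost of $O(D^{-2})$ in probability, we may therefore analyze the experiment in which every trial has its own independent table.

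Fix the buckets and a pair $x\prec y$, and let $o=\#(x,y)/\#(x)$. Now $Z$ is a sum of independent indicators, one for each trial of $x$, and

$$\mathbb EZ=\Gamma(\phi+(1-\phi)o)\le2\Gamma\max\{o,\epsilon\}.$$

By (2) with $\eta=\delta/4$, except with probability $2D^{-4}$,

$$|\hat o-o|\le\delta\max\{o,\epsilon\}.\tag{4}$$

The cosine is $o$ times $\sqrt{\#(x)/\#(y)}\le1$, so its error is at most $\delta\max\{\cos(x,y),\epsilon\}$. A union bound finishes the proof. ∎

This saving costs computation, since these reducers together examine all $\binom D2$ pairs.

### 5.3 Lower Bound on Shuffle Size

For words with counts $n$ and $\rho n$, where $\rho\ge1$, each measure in Table 1 equals $\#(x,y)/(\sigma n)$. Here $\sigma=\sqrt\rho$ for Cosine, $\sigma=(1+\rho)/2$ for Dice, and $\sigma=1$ for Overlap.

**Theorem 5.** *Let $1\le\rho\le D/2$ be an integer with $\epsilon\sigma\le1/16$, and put*

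$$K=\min\Big\{\frac{4D}{L},\frac1{4\epsilon\sigma}\Big\},\qquad S_0=\frac{\gamma D\ln K}{\sigma w}.$$

*Every $q$-feasible algorithm, with $q\ge1$, has shuffle size*

$$S\gtrsim S_0\min\{L,\ \max\{\rho,\ S_0/q\}\}.$$

*This holds even if condition 2 is dropped.*

The proof plants one pair whose similarity takes one of two values. Lemma 9 shows that a reducer can rarely tell these values apart unless it is well informed about the pair. Lemma 8 bounds the number of pairs for which this is so.

**The datasets.** Choose disjoint sets $X_1,\dots,X_\rho$ of $a=\lfloor D/(2\rho)\rfloor$ words each, and let $Y$ be the rest of the dictionary. A *candidate of type $j$* is a pair $\pi=(x,y)\in X_j\times Y$. There are at least $D^2/8$ candidates.

Let $m=\lceil4D/L\rceil$. A *batch of type $j$* is built from a coloring $f:X_j\cup Y\to\{1,\dots,m\}$. Each nonempty color class of size at most $L$ becomes a document. Larger classes are split into single-word documents. Empty documents pad the batch to exactly $D$ documents.

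The dataset has $n$ batches of each type, with $n$ fixed below. Whatever the colorings, words of $X_j$ have count $n$ and words of $Y$ have count $\rho n$. Thus neither the counts nor $N$ reveal anything about the colorings.

Under the distribution $P_0$, all colors are independent and uniform. For a candidate $\pi=(x,y)$ of type $j$, the distribution $P^\pi_\theta$ differs in one respect. In each batch of type $j$, independently, $(f(x),f(y))$ is a uniform pair of equal colors with probability $\theta$, and a uniform pair of distinct colors otherwise.

Given $f(x)=f(y)$, the two words share a document exactly when at most $L-2$ other words have their color. Call the probability of this $\kappa$. It is the same for all candidates, and Markov's inequality gives $1-\kappa\le D/(m(L-1))\le1/2$. Set

$$\alpha=\frac{2\epsilon\sigma}{\kappa}\le\frac14,\qquad\beta=(1+8\delta)\alpha\le3\alpha,\qquad n=\Big\lceil\frac{12\ln D}{\alpha\delta^2}\Big\rceil=\Theta(\gamma/\sigma).$$

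Note that $4\le K\le\min\{m,1/\alpha\}$.

**Fixing the random string.** Under $P^\pi_\theta$, the count $\#(x,y)$ is binomial with parameters $n$ and $\kappa\theta$. The similarity of $\pi$ thus has mean $2\epsilon$ for $\theta=\alpha$, and mean $2\epsilon(1+8\delta)$ for $\theta=\beta$. By (2), except with probability $2D^{-2}$ it is within a factor $1\pm\delta$ of its mean, and hence at least $\epsilon$.

Let $A_{k,\pi}$ be the event that key $k$ receives at most $q$ values and reports an estimate above $2\epsilon(1+\delta)^2$ for $\pi$. These events are disjoint for different $k$. Let $A_\pi$ be their union. Since $(1+8\delta)(1-\delta)^2>(1+\delta)^2$, feasibility gives

$$P_\alpha^\pi[A_\pi]\le2/D,\qquad P^\pi_\beta[A_\pi]\ge1-2/D.$$

By Markov's inequality, applied four times, we can fix the shared random string so that:

- under $P_0$, the expected number of emissions is at most $10S$;
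- under $P_0$, the probability that some key receives more than $q$ values is at most $10/D$;
- averaging over candidates,

$$\operatorname{avg}_\pi P^\pi_\alpha[A_\pi]\le20/D,\qquad\operatorname{avg}_\pi P^\pi_\beta[A_\pi]\ge1-20/D.\tag{5}$$

The algorithm is now deterministic. Let $M_{k,i}$ be the multiset of values that batch $i$ sends to key $k$. If it has more than $q$ elements, replace it by a symbol $\bot$, whose size we define as $q+1$ (we may take $q$ to be an integer). Each $M_{k,i}$ is a function of the coloring of batch $i$, and the tuple $(M_{k,i})_i$ determines whether $A_{k,\pi}$ occurs. Entropies $H$ are taken under $P_0$, in nats.

**Lemma 6.** *For every key $k$, $\sum_iH(M_{k,i})\lesssim wq$. Moreover, $\sum_{k,i}H(M_{k,i})\lesssim1+wS$.*

*Proof.* Let $\ell_k=\mathbb E_0\sum_i|M_{k,i}|$, so that $\sum_k\ell_k\le10S$. The sizes $|M_{k,i}|$ are independent over $i$ and at most $q+1$, so their sum has variance at most $(q+1)\ell_k$. If $\ell_k>8(q+1)$, Chebyshev's inequality shows that key $k$ receives more than $q$ values with probability at least $1/2$. Hence $\ell_k\le16q$.

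Put $u=2^{-w-1}/(\rho n)$. Since $\rho n\lesssim D\gamma$, we have $\ln(1/u)\lesssim w$. Give the empty message weight $1-u$, and each message of size $l\ge1$ weight $u2^{-(w+1)l}$. There are at most $2^{wl}$ messages of size $l$, so the weights sum to at most $1$. By Gibbs' inequality,

$$H(M_{k,i})\le2u+O(w)\,\mathbb E_0|M_{k,i}|.$$

Therefore $\sum_iH(M_{k,i})\le2^{-w}+O(w\ell_k)$. There are at most $2^w$ keys, and both claims follow. ∎

**What a key knows about a pair.** For a candidate $\pi=(x,y)$ and a batch $i$ of the same type, with coloring $f$, define

$$z_{k,i,\pi}=m\,P_0[f(x)=f(y)\mid M_{k,i}]\in[0,m].$$

The density of $f$ under $P^\pi_\theta$, relative to $P_0$, is $\theta m$ where $f(x)=f(y)$ and $(1-\theta)m/(m-1)$ elsewhere. Taking conditional expectations, the density of $M_{k,i}$ is $g_\theta(z_{k,i,\pi})$, where

$$g_\theta(z)=\theta z+(1-\theta)\frac{m-z}{m-1}.$$

Let $\Phi=(g_\beta-g_\alpha)^2/g_\alpha$. It is convex on $[0,m]$, being the square of an affine function divided by a positive affine function. Put

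$$\chi_{k,i,\pi}=\mathbb E_0\Phi(z_{k,i,\pi}),\qquad\lambda_{k,\pi}=\frac1{\ln D}\sum_i\chi_{k,i,\pi},$$

where the sum is over the $n$ batches of the type of $\pi$. Thus $\chi_{k,i,\pi}$ is the chi-squared divergence between the laws of $M_{k,i}$ under $P_\beta^\pi$ and $P_\alpha^\pi$.

**Lemma 7.** *Let $\psi(z)=z\ln z-z+1$. For $0\le z\le m$,*

$$\Phi(z)\lesssim\delta^2\alpha(1+z)\qquad\text{and}\qquad\Phi(z)\lesssim\frac{\delta^2\alpha}{\ln K}\,\psi(z).$$

*Proof.* We have $g_\beta(z)-g_\alpha(z)=8\delta\alpha\frac m{m-1}(z-1)$.

If $z\le\sqrt K$, then $z\le m/2$ and $g_\alpha(z)\ge3/8$, so $\Phi(z)\lesssim\delta^2\alpha^2(z-1)^2$. If $z\ge2$, then $g_\alpha(z)\ge\alpha z$ gives $\Phi(z)\lesssim\delta^2\alpha z$. Since $\sqrt K\ge2$, splitting at $z=2$ proves the first bound.

For the second, split at $z=\sqrt K$. On $(0,\sqrt K]$ we have $\psi''\ge1/\sqrt K$ and $\psi(1)=\psi'(1)=0$, so $(z-1)^2\le2\sqrt K\,\psi(z)$. This suffices because $\alpha\sqrt K\le1/\sqrt K\le1/\ln K$. For $z\ge\sqrt K\ge2$, use $\psi(z)\ge\frac14z\ln z\ge\frac18z\ln K$. ∎

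For a key $k$ and a type $j$, define

$$h_{k,j}=\frac1{n\ln K}\sum_{i\text{ of type }j}H(M_{k,i}).$$

**Lemma 8.** *For $0<\eta\le1$, the number $E$ of candidates $\pi$ of type $j$ with $\lambda_{k,\pi}\ge\eta$ satisfies*

$$E\lesssim\eta^{-4}\,h_{k,j}\,\big(m+\min\{a,h_{k,j}\}\big).$$

*Proof.* These candidates form a bipartite graph $G$ on $X_j\cup Y$. The graph depends on the algorithm but not on the colorings. Every nonempty subgraph of $G$ has a vertex of degree at most $\Delta=\min\{a,\sqrt{2E}\}$. We can therefore order the vertices so that each has at most $\Delta$ earlier neighbors.

Fix a batch $i$ of type $j$, with coloring $f$ and message $M=M_{k,i}$. Write $f_{<v}$ for the colors of the vertices before $v$, and put

$$z_v(c)=m\,P_0[f(v)=c\mid M,f_{<v}].$$

Since $f(v)$ is uniform and independent of $f_{<v}$,

$$\mathbb E_0[z_v(c)\mid f_{<v}]=1,\qquad\mathbb E_0\sum_c\psi(z_v(c))=m\,I(f(v);M\mid f_{<v}).\tag{6}$$

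By the chain rule, these mutual informations sum over $v$ to $I(f;M)\le H(M)$.

Consider an edge $\pi=uv$ with $u$ before $v$. We have $z_{k,i,\pi}=\mathbb E_0[z_v(f(u))\mid M]$, so by convexity

$$\chi_{k,i,\pi}\le\mathbb E_0\Phi\big(z_v(f(u))\big).$$

Let $T>0$. Call the edge *crowded* if more than $T$ earlier neighbors of $v$ have color $f(u)$. This event is determined by $f_{<v}$, and by Markov's inequality it has probability at most $(1+\Delta/m)/T$. By (6) and the first bound of Lemma 7, it contributes $O(\delta^2\alpha(1+\Delta/m)/T)$ to the last expectation.

For each color $c$, at most $T$ uncrowded edges join $v$ to an earlier vertex of color $c$. All uncrowded edges together therefore contribute at most

$$T\sum_v\mathbb E_0\sum_c\Phi(z_v(c))\lesssim\frac{T\delta^2\alpha m}{\ln K}H(M),$$

by (6) and the second bound of Lemma 7.

Sum over the edges and the $n$ batches, and divide by $\ln D$. As $n\delta^2\alpha\le13\ln D$, there is an absolute constant $C_1$ with

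$$\eta E\le\sum_{\pi\in G}\lambda_{k,\pi}\le C_1\Big(\frac{E(1+\Delta/m)}T+Tm\,h_{k,j}\Big).$$

The choice $T=2C_1(1+\Delta/m)/\eta$ gives $E\lesssim\eta^{-2}h_{k,j}(m+\Delta)$. Using $\Delta\le a$ gives one of the two claimed bounds. Using $\Delta\le\sqrt{2E}$ gives $E\lesssim\eta^{-2}h_{k,j}m+\eta^{-4}h_{k,j}^2$, which is the other. ∎

Let $R_{k,\pi}$ be the likelihood ratio of the tuple $(M_{k,i})_i$ under $P^\pi_\beta$ relative to $P^\pi_\alpha$.

**Lemma 9.** $P^\pi_\beta\big[R_{k,\pi}\ge\sqrt D\big]\le\min\{1,11\lambda_{k,\pi}\}^5$.

*Proof.* We drop the indices $k$ and $\pi$. If $\lambda=0$ then $R=1$, so we may assume $0<\lambda<1/11$.

The batches are independent, so $R=\prod_i(1+\xi_i)$ over the batches of the type of $\pi$, where $1+\xi_i=g_\beta(z_i)/g_\alpha(z_i)\in(0,3]$. We have $\mathbb E_\alpha\xi_i=0$ and $\mathbb E_\alpha\xi_i^2=\chi_i$. Hence

$$\mathbb E_\beta\xi_i=\chi_i,\qquad\mathbb E_\beta\xi_i^2\le3\chi_i.$$

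For $u\ge0$ and $\xi\le2$ we have $e^{u\xi}\le1+u\xi+\frac14\xi^2(e^{2u}-1-2u)$. It follows that $\mathbb E_\beta e^{u\xi_i}\le\exp(\chi_ie^{2u})$. Since $\ln R\le\sum_i\xi_i$, Markov's inequality gives

$$P_\beta[R\ge\sqrt D]\le\exp\big((\lambda e^{2u}-u/2)\ln D\big).$$

Take $e^{2u}=1/(4\lambda)$. The right side becomes $(4e\lambda)^{(\ln D)/4}$, which is at most $(11\lambda)^5$ for large $D$. ∎

*Proof of Theorem 5.* The event $A_{k,\pi}$ is determined by $(M_{k,i})_i$, so

$$P^\pi_\beta[A_{k,\pi}]\le P^\pi_\beta[R_{k,\pi}\ge\sqrt D]+\sqrt D\,P^\pi_\alpha[A_{k,\pi}].$$

Sum over $k$, using disjointness, and average over $\pi$. By (5), the left side becomes at least $1-20/D$ and the last term at most $20/\sqrt D$. Lemma 9 then gives

$$\sum_{k,\pi}\min\{1,11\lambda_{k,\pi}\}^5\gtrsim D^2.$$

For each $k$ and $j$, group the candidates with $\lambda_{k,\pi}>0$ by the least $l\ge0$ such that $\lambda_{k,\pi}\ge2^{-l}$. A candidate in group $l$ contributes $O(2^{-5l})$, and Lemma 8 with $\eta=2^{-l}$ bounds the size of the group. As $\sum_l2^{-5l}2^{4l}=2$, we get

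$$D^2\lesssim\sum_{k,j}h_{k,j}\big(m+\min\{a,h_{k,j}\}\big)\lesssim\frac{1+wS}{n\ln K}\Big(\frac DL+\min\Big\{\frac D\rho,\frac{wq}{n\ln K}\Big\}\Big),$$

where the second step is Lemma 6. Rearranging,

$$1+wS\gtrsim Dn\ln K\cdot\min\Big\{L,\ \max\Big\{\rho,\ \frac{Dn\ln K}{wq}\Big\}\Big\}.$$

The expression on the right is at least $D$, so for large $D$ the $1$ on the left can be dropped. Finally, $Dn\ln K=\Theta(wS_0)$. ∎

### 5.4 The Optimal Shuffle Size

**Theorem 10.** *Let $q\ge C\gamma$, and let $F$ be as in (1).*

*(a) For all parameters,*
$$\frac{F(q)}{w^2}\le\frac{F(wq)}{w}\lesssim S^*(q)\lesssim F(q).$$

*(b) Fix $c>0$. If $w=O(\log D)$, $L\le D^{1-c}$ and $\epsilon\sqrt L\le D^{-c}$, then $S^*(q)=\Theta(F(q))$.*

*(c) If $w\lesssim L\le\epsilon D$ and $C\gamma\log(1/\epsilon)\le q\le\gamma D/(wL)$, then*
$$S^*(q)=\Theta\Big(\frac{\gamma DL\log(1/\epsilon)}{w}\Big).$$
*For $w=\Theta(\log D)$ this is $\Theta\big(DL\log(1/\epsilon)/(\epsilon\delta^2)\big)$.*

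*Proof.* The upper bounds in (a) and (b) were proved in Section 5.1, and the one in (c) is Theorem 4.

Apply Theorem 5 twice. With $\rho=1$ it gives

$$S^*(q)\gtrsim\frac{\gamma D\ln K}{w}\min\Big\{L,\frac{\gamma D\ln K}{wq}\Big\}.$$

With $\rho=\lfloor\min\{L/2,(16\epsilon)^{-2}\}\rfloor$, and the corresponding value $K'$ of $K$, it gives

$$S^*(q)\gtrsim\frac{\gamma D\sqrt\rho\,\ln K'}{w}\gtrsim\frac{\gamma D\ln K'}{w}\min\{\sqrt L,1/\epsilon\}.$$

Part (a) follows from $K,K'\ge4$. In (b), both $\ln K$ and $\ln K'$ are $\Omega(w)$. In (c), $K=1/(4\epsilon)$ and the minimum in the first bound equals $L$. ∎

## 6 Cosine Similarity in the Streaming Model

Suppose now that documents arrive one at a time and the counts are not known in advance. Bosagh Zadeh and Goel use $O(\gamma DL\log N)$ memory cells, each holding a word, a counter or a probability. The argument of Theorem 2 improves this bound as well.

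Maintain the current counts, and put

$$r(x,y)=\frac{\Gamma}{\max\{\sqrt{\#(x)\#(y)},\ \epsilon\#(x),\ \epsilon\#(y)\}}.$$

**Update.** Give each arriving document $t$ a uniform number $u_t\in[0,1]$. Keep a word $x$ of $t$ as long as some other word $y$ of $t$ has $u_t\le r(x,y)$. Discard a document when none of its words is kept. The function $r$ is symmetric and never increases over time, so applying this rule never requires a discarded word.

**Query.** If the counts of $x$ and $y$ differ by a factor above $1/\epsilon^2$, answer $0$. Otherwise count the stored documents that contain both words and have $u_t\le r(x,y)$. Divide by $\min\{1,r(x,y)\}\sqrt{\#(x)\#(y)}$.

**Theorem 11.** *At any fixed time, the answers satisfy conditions 1 and 2 with probability at least $1-1/D$, and the expected memory is $O(\gamma D\min\{\sqrt L,1/\epsilon\})$ cells.*

*Proof.* In the first case of a query the cosine is below $\epsilon$. In the second, $r(x,y)=\Gamma/\sqrt{\#(x)\#(y)}$, and each co-occurrence is counted independently with probability $\min\{1,r(x,y)\}$. The proof of Theorem 1 applies.

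Let $W_t=\sum_{x\in t}1/\#(x)$, so that $\sum_tW_t\le D$. The expected number of words kept from $t$ is at most $\sum_{x\in t}\max_{y\in t}r(x,y)$. This is at most $\Gamma W_t/\epsilon$. It is also at most

$$\Gamma\sqrt{W_t}\sum_{x\in t}\#(x)^{-1/2}\le\Gamma\sqrt L\,W_t.$$

Sum over $t$ and add the $D$ counters. ∎

The theorem concerns memory only. We do not claim constant query time.

## 7 Correctness and Shuffle Size for Other Similarity Measures

### 7.1 Overlap Similarity

For Overlap, large keys give no polynomial saving.

**Theorem 12.** *For every $q\ge C\gamma\log(1/\epsilon)$, the optimal shuffle size for Overlap is $\Omega(\gamma DL/w)$ and $O(\gamma D(1+L\log(1/\epsilon)/w))$. If $w\lesssim L\le\epsilon D$, it is $\Theta(\gamma DL\log(1/\epsilon)/w)$.*

*Proof.* The quantity $o$ in (4) is the overlap, so the upper bound follows by reporting $\hat o$ in Algorithm 4. For the lower bounds, apply Theorem 5 with $\sigma=1$ and $\rho=\lfloor L/2\rfloor$. ∎

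### 7.2 Dice and Jaccard Similarity

Dice is the overlap times a known factor that is at most $1$, so Theorem 4 applies to it. With large keys, the second term of (1) can also be avoided.

**Theorem 13.** *Let $F_1(q)=\gamma D\min\{L,1+\gamma D/q\}$ and $q\ge C\gamma$. For Dice and for Jaccard similarity, the optimal shuffle size is $\Omega(F_1(wq)/w)$ and $O(F_1(q))$.*

*Proof.* Consider Dice first. The lower bound is Theorem 5 with $\rho=1$.

For the upper bound, choose $s$ as in Section 5.1. Cut the dictionary into $\lceil D/s\rceil$ blocks of size at most $s$, and let the tiles be the ordered pairs of blocks. The mapper draws one uniform $u_t\in[0,1]$ and keeps the words $x$ with $u_t\le\Gamma/\#(x)$. It runs Algorithm 1 on the kept words, with all rates equal to $1$.

A co-occurrence of $x\prec y$ survives with probability $r=\min\{1,\Gamma/\#(y)\}$. The reducer divides the number of survivors by $r(\#(x)+\#(y))/2$. This divisor is at least $\Gamma/2$ when $r<1$. As in Theorem 1, all errors are at most $\delta\max\{\mathrm{Dice},\epsilon\}$ with probability at least $1-D^{-2}$.

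Each word is kept at most $\Gamma$ times in expectation, and each time goes to at most $2\min\{L,\lceil D/s\rceil\}$ tiles. This gives the shuffle size. A key receives at most $2\Gamma s$ values in expectation, and at most $2s$ from one document. By (2), all keys receive at most $12\Gamma s$ values except with probability $D^22^{-6\Gamma}$. Tags are handled as in Theorem 3.

Jaccard similarity is $J=\mathrm{Dice}/(2-\mathrm{Dice})$. This map is $2$-Lipschitz on $[0,1]$, and $\mathrm{Dice}\le2J$. For the upper bound it therefore suffices to estimate Dice with parameter $\delta/4$, clip to $[0,1]$, and apply the map.

The inverse map $2J/(1+J)$ is increasing, concave and zero at $0$, so it does not increase relative error. A feasible algorithm for Jaccard thus yields one satisfying conditions 1 and 3 for Dice at threshold $2\epsilon\le1/16$. The proof of Theorem 5 applies at that threshold. ∎

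The MinHash bound of Bosagh Zadeh and Goel is consistent with this lower bound. It measures the cost of computing signatures, and does not include bringing pairs of signatures together.

## 8 Conclusions and Future Directions

We have determined the one-round shuffle size of all-pairs similarity estimation, up to logarithmic factors, at reduce-key sizes from DISCO's upward. With small keys, all four measures cost about $DL/\epsilon$. With large keys they separate: about $D/\epsilon$ for Dice and Jaccard, $D\min\{\sqrt L,1/\epsilon\}/\epsilon$ for Cosine, and $DL/\epsilon$ for Overlap.

Outside the ranges of Theorem 10(b) and (c), a factor of up to $w^2$ remains between the cosine bounds. The lower bound assumes one round, failure probability at most $1/D$, and at most one report per pair. We leave open the effect of relaxing these assumptions, and we have not evaluated the algorithms experimentally.
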